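# Relaxation vs. Enumeration: The limits of semidefinite programming for statistical variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen and Linderoth showed that the strongest perspective relaxation of $\ell_0$-penalized least squares is a semidefinite program whose feasible region depends only on the number $p$ of predictors. Larger and tighter programs of the same kind have been proposed since. We determine how much can be gained in this way. Among all such relaxations of matrix size $N$, the best worst-case ratio between the true optimum and the relaxation bound is $\Theta(p/\log N)$, throughout the range $(p+2)^2\le N\le 2^p$. This order is attained by splitting the predictors into about $\log N$ blocks and enumerating the subsets of blocks. The lower bound uses no complexity or symmetry assumption, and it persists under big-M bounds. It follows from a stronger fact: every relaxation of size $N$ has a design of rank $\Omega(p)$ on which it fits every response while paying for only $O(\log N)$ predictors.

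**Keywords** Sparse linear regression · perspective relaxation · semidefinite extended formulation · integrality gap

**Mathematics Subject Classification** 90C22, 90C11, 62J07, 68Q17

## 1 Introduction

This paper concerns lower bounds for the variable selection problem

$$
\zeta_{L0}:=\min_{b\in\mathbb R^p}\ \tfrac12\|Xb-y\|^2+\lambda\|b\|_0, \tag{$L_0$}
$$

where $X\in\mathbb R^{n\times p}$ is a design matrix, $y\in\mathbb R^n$ is a response, $\lambda>0$, and $\|b\|_0$ counts the nonzero entries of $b$. Dong, Chen and Linderoth [6] introduced the relaxation

$$
\min_{b,z,B}\ \tfrac12\langle X^TX,B\rangle-y^TXb+\tfrac12y^Ty+\lambda\sum_i z_i
\quad\text{s.t.}\quad B\succeq bb^T,\quad \begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0\ \ \forall i. \tag{SDP}
$$

They proved that it gives the best bound of any perspective relaxation. It therefore dominates the reverse Huber relaxation [17] and every convex instance of the minimax concave penalty [20]. They also interpreted its feasible region as an outer approximation of a set of moments of rescaled Bernoulli vectors. This region is the same for all data, which enter only through the objective.

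The bound (SDP) deteriorates as $X^TX$ approaches a singular matrix, and the natural remedy is a tighter region. Atamtürk and Gómez [1] give a hierarchy whose first level is (SDP), and the moment hierarchy [13] gives another. Related relaxations for the cardinality-constrained problem are studied in [5, 11]. Relaxations of this kind can be very accurate on benchmark data [1], so it is natural to ask what guarantee the best one could have.

Two lines of work bear on this question. Hardness results for sparse regression, such as [8, 15], apply to all efficient algorithms but rest on complexity assumptions. Unconditional superpolynomial bounds for general semidefinite formulations of explicit polytopes begin with Lee, Raghavendra and Steurer [14], who proved that the Boolean quadric polytope needs size $2^{\Omega(p^{2/13})}$. Recent work gives exponential or nearly exponential bounds for the matching polytope [16], for constant-factor approximation of constraint satisfaction problems [12], and for stable set polytopes and their approximations within any fixed factor [21]. The Boolean quadric polytope is a face of the closed convex hull of the moment set of [6]. Thus exponential size for *exact* descriptions of that hull already follows from [21]. To our knowledge, these results do not give a nearly linear ratio at polynomial size, nor a matching trade-off between size and ratio. For linear programs, a trade-off of this kind is known for the clique problem [3].

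We determine the trade-off for $(L_0)$. If $\alpha(p,N)$ is the best worst-case ratio of a data-independent semidefinite relaxation of size $N$, then

$$
\alpha(p,N)=\Theta\!\left(\frac{p}{\log N}\right)\qquad\text{for }(p+2)^2\le N\le2^p .
$$

In Section 2 we define the model, prove the upper bound, and reduce the dual certificates of an arbitrary relaxation to sums of squares of affine functions. This reduction builds on the generic-point method of Scheiderer [18], in the form given by Fawzi [7]. Section 3 contains the main argument, which shows that certificates of small dimension fail on some column permutation of one explicit design. Placing one instance at random among the variables is an idea from [4, 14]. Our analysis of it uses exact ranks in place of their low-degree approximations. Section 4 derives the trade-off and a statistical consequence, and Section 5 treats big-M formulations.

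We write $[p]=\{1,\dots,p\}$, and $\mathcal S^p$ for the symmetric $p\times p$ matrices with the trace inner product. The norm $\|\cdot\|$ is Euclidean, $e_i$ is a standard basis vector, and $X_i$ is the $i$th column of $X$. For an index set $S$, the space of vectors supported on $S$ is $\mathbb R^S$. The lifted residual is

$$
\mathcal L_{X,y}(b,B):=\langle X^TX,B\rangle-2y^TXb+y^Ty ,
$$

so that $\mathcal L_{X,y}(b,bb^T)=\|Xb-y\|^2$.

## 2 Semidefinite Relaxations of Bounded Size

A set has a *semidefinite representation of size $N$* if it equals $\{\pi(w): L(w)\succeq0\}$, where $w$ ranges over a Euclidean space, $\pi$ is an affine map, and $L$ is an affine map into $\mathcal S^N$. Several matrix or scalar inequalities can be merged into one block-diagonal inequality. Linear equations cost nothing, since they can be eliminated. The size can be increased by padding, and we always take $N\ge2$.

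A *relaxation of size $N$* is a set $\mathcal R$ with such a representation that contains

$$
\mathcal F:=\{(b,z,bb^T):\ b\in\mathbb R^p,\ z\in\{0,1\}^p,\ b_i=0\text{ whenever }z_i=0\}.
$$

The set $\mathcal F$ has the same closed convex hull as the moment set of [6]. The bound given by $\mathcal R$ is

$$
\zeta_{\mathcal R}:=\inf\Big\{\tfrac12\mathcal L_{X,y}(b,B)+\lambda\sum_iz_i:\ (b,z,B)\in\mathcal R\Big\}\le\zeta_{L0}.
$$

Let $\operatorname{gap}(\mathcal R)$ be the least $\alpha\ge1$ such that $\zeta_{L0}\le\alpha\zeta_{\mathcal R}$ for all $n$ and all $(X,y,\lambda)$ with $X^TX\succ0$, which is the standing assumption of [6]. The gap is $\infty$ if there is no such $\alpha$. Let $\alpha(p,N)$ be the infimum of $\operatorname{gap}(\mathcal R)$ over all relaxations of size $N$.

Any guarantee of this kind extends to singular designs.

**Lemma 1.** *If $\operatorname{gap}(\mathcal R)=\alpha<\infty$, then $\zeta_{L0}\le\alpha\zeta_{\mathcal R}$ for every $X$.*

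*Proof.* Append the rows $\sqrt\mu\,I$ to $X$ and zeros to $y$. This does not decrease $\zeta_{L0}$, and it adds $\frac\mu2\operatorname{trace}B$ to the objective at a point $(b,z,B)\in\mathcal R$. Apply the guarantee, let $\mu\downarrow0$ with the point fixed, and take the infimum over the point. ∎

The relaxation (SDP) has size $3p+1$, and its gap is infinite already for $p=2$. Take $X=(1,1)$, $y=1$, $b=(1,0)^T$ and $B=bb^T+t(1,-1)^T(1,-1)$, and let $t\to\infty$. A finite gap is easy to obtain from a standard partitioning device (see, e.g., [10]).

**Proposition 1.** *For $1\le k\le p$ there is a relaxation of size at most $2^k(p+1)+1$ with gap at most $\lceil p/k\rceil$.*

*Proof.* Split $[p]$ into $k$ blocks of size at most $\lceil p/k\rceil$. For $T\subseteq[k]$, let $I_T$ be the union of the blocks indexed by $T$. Introduce a matrix $Y^{(T)}\succeq0$, indexed by $\{0\}\cup[p]$ and zero outside the rows and columns $\{0\}\cup I_T$. Impose

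$$
\sum_TY^{(T)}=\begin{bmatrix}1&b^T\\ b&B\end{bmatrix},\qquad \sum_iz_i\ge\sum_T|T|\,Y^{(T)}_{00}.
$$

A point of $\mathcal F$ is feasible: use only the set $T$ of blocks on which $z$ is nonzero.

Let $\rho_T$ be the minimum of $\frac12\|Xb-y\|^2$ over $b\in\mathbb R^{I_T}$. The quadratic form $\frac12\|Xb-b_0y\|^2-\rho_Tb_0^2$ is nonnegative for $b_0\in\mathbb R$ and $b\in\mathbb R^{I_T}$. Pairing it with $Y^{(T)}$ and summing over $T$ gives

$$
\zeta_{\mathcal R}\ge\min_T\,(\rho_T+\lambda|T|).
$$

On the other hand, $\zeta_{L0}\le\rho_T+\lambda|T|\lceil p/k\rceil$ for every $T$. ∎

This relaxation only enumerates $2^k$ least squares fits. It raises two questions.

1. Can a more ingenious semidefinite program of the same size have a much smaller gap?
2. Does it help to know a bound $|b_i|\le M$, as in the big-M formulation?

Both answers are negative. In the rest of this section we put the certificates of an arbitrary relaxation into a form that can be analyzed.

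### 2.1 Semialgebraic Certificates

We use the following standard facts from real algebraic geometry [2].

- **(F1)** Sets and functions defined by first-order formulas from semialgebraic ones are semialgebraic.
- **(F2)** A semialgebraic function of one variable $t$ is monotone for large $t$.
- **(F3)** A semialgebraic function on an open set is analytic outside the zero set of a nonzero polynomial.
- **(F4)** In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.

The next lemma is the semialgebraic form of the factorization theorem of [9]; compare [7, Theorem 7] and [18]. We include the short proof.

**Lemma 2.** *Let $\mathcal K\subseteq\mathbb R^p\times\mathcal S^p$ have a semidefinite representation of size $N$. Suppose that it contains $(b,bb^T)$ for all $b$ in a nonempty semialgebraic set $\Omega$. Then there is a space $V$ of semialgebraic functions on $\Omega$, with $1\in V$ and $\dim V\le N^2$, that has the following property. For every affine function $f\ge0$ on $\mathcal K$, the function $f(b,bb^T)$ is a sum of squares of elements of $V$.*

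*Proof.* After passing to the affine hull of $\{w:L(w)\succeq0\}$, we may assume that this set has an interior point $w_0$. If $L(w_0)v=0$, then the affine function $v^TL(w)v$ has a local minimum of zero at $w_0$, so it vanishes identically. Hence $L(w)v=0$ near $w_0$, and therefore everywhere. Removing this common kernel, we may assume $L(w_0)\succ0$. Strong duality then gives

$$
f(\pi(w))=\langle A,L(w)\rangle+c\qquad\text{with }A\succeq0,\ c\ge0.
$$

For $b\in\Omega$, let $w(b)$ be the point of least norm with $L(w)\succeq0$ and $\pi(w)=(b,bb^T)$. The map $H(b):=L(w(b))^{1/2}$ is semialgebraic by (F1), and

$$
f(b,bb^T)=\|A^{1/2}H(b)\|_F^2+c .
$$

Let $V$ be spanned by $1$ and the entries of $H$. Its dimension is at most $1+N(N+1)/2\le N^2$. ∎

The functions in $V$ need not be polynomials. However, a semialgebraic function of linear growth behaves like an affine one far out along a generic ray.

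**Lemma 3.** *Let $f:\mathbb R^q\to\mathbb R$ be semialgebraic with $|f(v)|\le C(1+\|v\|)$. Then $f_\infty(v):=\lim_{t\to\infty}f(tv)/t$ exists for every $v$. For almost every $u$, the function $f_\infty$ is differentiable at $u$, the function $f$ is differentiable at $tu$ for all large $t$, and $\nabla f(tu)\to\nabla f_\infty(u)$.*

*Proof.* The limit $f_\infty$ exists by (F2) and is semialgebraic by (F1). Let $Q$ be the polynomial given by (F3) for $f$. Let $U$ be the set of points at which $f_\infty$ is differentiable and the top-degree form of $Q$ is nonzero. Its complement has measure zero. For $u\in U$, the derivative $\partial_if(tu)$ exists for large $t$, and by (F2) it has a limit in $[-\infty,\infty]$.

Let $Z_i\subseteq U$ be the semialgebraic set on which this limit differs from $\partial_if_\infty(u)$. By Fubini's theorem, it suffices to show that $Z_i$ meets each line $\Lambda$ parallel to $e_i$ in a finite set.

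Put $f_t(v)=f(tv)/t$. Apply (F3) to $f_t|_\Lambda$, and apply (F4) to the sets on which its second derivative exists and has a given sign. This shows that a number of points, bounded independently of $t$, cut $\Lambda$ into intervals on each of which $f_t$ is convex or concave. Choose a sequence $t\to\infty$ along which the number of cut points and the convexity pattern are constant, and the cut points converge in the extended line.

Let $u\in U\cap\Lambda$ be different from these finitely many limits. Along the sequence, the $f_t$ are eventually all convex, or all concave, on a fixed interval around $u$. In the convex case, for small $\eta>0$,

$$
\frac{f_t(u)-f_t(u-\eta e_i)}{\eta}\le\partial_if(tu)\le\frac{f_t(u+\eta e_i)-f_t(u)}{\eta}.
$$

In the concave case the inequalities are reversed. Letting $t\to\infty$ and then $\eta\to0$ shows that $u\notin Z_i$. ∎

### 2.2 Affine Certificates

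Fix integers $1\le s\le P$. An *affine system of dimension $d$* assigns to each $s$-element set $S\subseteq[P]$ vectors $E_S\in\mathbb R^d$ and $D_{S,i}\in\mathbb R^d$ for $i\in S$. No relation between different sets $S$ is required. The system *certifies* a pair $(X,y)$, with $X\in\mathbb R^{n\times P}$, if there are $\tau>0$ and $G\in\mathbb R^{d\times d}$ such that

$$
\|Xh-y\|^2-\tau=\Big\|G\Big(E_S+\sum_{i\in S}h_iD_{S,i}\Big)\Big\|^2\qquad\text{for all }S\text{ and all }h\in\mathbb R^S. \tag{1}
$$

Such an identity proves that no $s$ columns of $X$ fit $y$ exactly. The matrix $G$ may depend on $(X,y)$ in any way, but it does not depend on $S$.

To use Lemma 3 we need a generic ray along which the residual is constant. We obtain one by giving each predictor a twin. Let $2P\le p$, and let $u\in\mathbb R^p$ have no zero entry. Define $X[u]\in\mathbb R^{n\times p}$ by

$$
X[u]_i=X_i,\qquad X[u]_{i+P}=-\frac{u_i}{u_{i+P}}X_i\qquad(i\in[P]),
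$$

with all remaining columns zero. For $S\subseteq[P]$ put $\bar S=S\cup(S+P)$, and let $u_S\in\mathbb R^{\bar S}$ agree with $u$ on $\bar S$. Then

$$
X[u](tu_S+h)=Xh\qquad\text{for all }t\in\mathbb R,\ h\in\mathbb R^S. \tag{2}
$$

**Proposition 2.** *Let $\mathcal K$ have a semidefinite representation of size $N$ and contain $(b,bb^T)$ whenever $\|b\|_0\le2s$. Then there are a vector $u$ and an affine system of dimension at most $N^2$ that certifies every $(X,y)$ with $\inf_{\mathcal K}\mathcal L_{X[u],y}>0$.*

*Proof.* Apply Lemma 2 with $\Omega=\{b:\|b\|_0\le2s\}$. Let $\phi=(\phi_1,\dots,\phi_d)^T$ be a basis of the subspace of $V$ formed by the functions of at most linear growth. Choose $u$ with no zero entry such that, for every $S$, the conclusion of Lemma 3 holds at $u_S$ for the restriction of each $\phi_a$ to $\mathbb R^{\bar S}$. Almost every $u$ qualifies.

For $i\in S$, put $D_{S,i}=\partial_i\phi_\infty(u_S)$. The vectors $c$ for which $c^T\phi(tu_S)$ stays bounded as $t\to\infty$ form a subspace. On this subspace the limit exists by (F2) and is linear in $c$. Choose $E_S$ so that the limit equals $c^TE_S$.

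Now suppose that $\tau:=\inf_{\mathcal K}\mathcal L_{X[u],y}>0$. By Lemma 2, the function $\|X[u]b-y\|^2-\tau$ is a sum of squares of elements of $V$ on $\Omega$. Each of these elements has at most linear growth. Hence, for some $G\in\mathbb R^{d\times d}$,

$$
\|X[u]b-y\|^2-\tau=\|G\phi(b)\|^2\qquad(b\in\Omega). \tag{3}
$$

We verify the constant, linear and quadratic parts of (1) in turn.

At $b=tu_S$ the left side of (3) equals $\|y\|^2-\tau$. Thus $G\phi(tu_S)$ is bounded and tends to $GE_S$, and $\|GE_S\|^2=\|y\|^2-\tau$.

Next, differentiate (3) with respect to $b_i$ at $tu_S$, where $i\in S$, and let $t\to\infty$. This gives $\langle GE_S,GD_{S,i}\rangle=-\langle X_i,y\rangle$.

Finally, substitute $b=tv$ in (3) and divide by $t^2$. In the limit, $\|G\phi_\infty(v)\|=\|X[u]v\|$ for $v\in\mathbb R^{\bar S}$. In particular $G\phi_\infty(u_S)=0$. Take $v=u_S+\varepsilon h$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By (2), we obtain $\|G\sum_ih_iD_{S,i}\|=\|Xh\|$. ∎

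## 3 A Design That Defeats Every Small Affine System

Let $m$ be a positive multiple of $4$, and let $\ell\ge1$. Put

$$
r=m/4,\qquad n=\ell r,\qquad P=m(\ell+3),\qquad s=3m .
$$

Let $A\in\mathbb R^{r\times m}$ have columns $a_j=(1,j,\dots,j^{r-1})^T$. Any $r$ of these columns form a basis of $\mathbb R^r$. Our design consists of $\ell$ mutually orthogonal copies of $A$ and $3m$ zero columns:

$$
X^\circ:=\begin{bmatrix}I_\ell\otimes A&0\end{bmatrix}\in\mathbb R^{n\times P}.
$$

If a set $S$ contained $r$ columns from every copy, then (1) would force $\tau\le0$. For large $\ell$, no set of size $3m$ does so. However, the inner products that force $\tau\le0$ involve only two copies at a time, and a set of size $3m$ can span any two copies. We show that when $d$ is small, these inner products keep their values even at a set that spans no copy at all.

We need the usual packing argument from coding theory.

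**Lemma 4.** *Let $Z\subseteq\{0,1\}^m$. If every subset of $Z$ with pairwise Hamming distances at least $r=m/4$ has at most $\rho$ elements, then $|Z|\le\rho\,2^m\exp(-m/8)$.*

*Proof.* The balls of radius $r-1$ around a maximal such subset cover $Z$. By Hoeffding's inequality, each ball has at most $2^m\exp(-m/8)$ points. ∎

**Theorem 1.** *Suppose that $2P^2d^2<\exp(m/8)$. For every affine system of dimension $d$ there is a column permutation $X$ of $X^\circ$ such that $(X,y)$ is not certified for any $y$.*

*Proof.* Arrange the $P$ variables in an array with $m$ rows and $\ell+3$ columns. We call the columns of this array *slots*. A *layout* $\theta$ is obtained by permuting the entries within each row, and $\theta(j,g)$ denotes the variable in row $j$ and slot $g$. Slots $1,\dots,\ell$ are *active*. Slots $\ell+1$ and $\ell+2$ are *spare*. The last slot, denoted by $*$, is the *reference* slot.

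Let $X_\theta$ give the variable $\theta(j,g)$ the column $e_g\otimes a_j$ if $g$ is active, and the zero column otherwise. This is a column permutation of $X^\circ$. Let $S_\theta$ be the set of the $3m$ variables in the spare and reference slots.

Suppose, for a contradiction, that for every $\theta$ there are $y_\theta$, $\tau_\theta>0$ and $G_\theta$ that satisfy (1) with $X=X_\theta$. Write $y_\theta=\sum_{g=1}^\ell e_g\otimes y_{\theta,g}$.

**Step 1: certificates give isometries.** Comparing coefficients in (1) gives, for $i,i'\in S$,

$$
\begin{aligned}
\langle G_\theta D_{S,i},G_\theta D_{S,i'}\rangle&=\langle (X_\theta)_i,(X_\theta)_{i'}\rangle,\\
\langle G_\theta D_{S,i},G_\theta E_S\rangle&=-\langle (X_\theta)_i,y_\theta\rangle,\\
\|G_\theta E_S\|^2&=\|y_\theta\|^2-\tau_\theta .
\end{aligned} \tag{4}
$$

Hence the assignment $(X_\theta)_i\mapsto G_\theta D_{S,i}$ extends to a linear isometry $J_{\theta,S}$ on the span of the columns in $S$. On that span,

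$$
\langle J_{\theta,S}\,x,\ G_\theta E_S\rangle=-\langle x,y_\theta\rangle. \tag{5}
$$

Say that $S$ *covers* the active slot $g$ of $\theta$ if it contains at least $r$ of the variables in that slot. The span then contains $e_g\otimes\mathbb R^r$, and we put $J^g_{\theta,S}(a):=J_{\theta,S}(e_g\otimes a)$ for $a\in\mathbb R^r$.

**Step 2: extension to slots that are not covered.** Fix an active slot $g$. For $W\subseteq[m]$, let $\theta^W$ be obtained from $\theta$ by exchanging the variables in slots $g$ and $*$ in each row $j\in W$. These exchanges partition the layouts into cubes of $2^m$ elements. In each cube, $\theta$ and $\theta^W$ are at Hamming distance $|W|$.

Let $\Phi(\theta)$ be the list of $P$ matrices whose $i$th member is $G_\theta$ if variable $i$ lies in slot $g$ of $\theta$, and zero otherwise. It is a vector in a space of dimension $Pd^2$. Call $\theta$ *$g$-regular* if there are real numbers $\gamma_W$ such that

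$$
\Phi(\theta)=\sum_{|W|\ge r}\gamma_W\,\Phi(\theta^W). \tag{6}
$$

Consider layouts in one cube that are not $g$-regular and have pairwise distances at least $r$. None of their vectors $\Phi$ lies in the span of the others, so there are at most $Pd^2$ of them.

Call a layout *regular* if it is $g$-regular for every active $g$. By Lemma 4, the fraction of layouts that are not regular is at most

$$
\ell Pd^2\exp(-m/8). \tag{7}
$$

For each regular $\theta$ and each active $g$, fix coefficients as in (6). Let $S$ be any $3m$-element set that contains the reference slot of $\theta$. If $|W|\ge r$, then $S$ covers slot $g$ of $\theta^W$, because that slot holds the variables $\theta(j,*)$ for $j\in W$. We may therefore define

$$
\hat J^g_{\theta,S}:=\sum_{|W|\ge r}\gamma_W\,J^g_{\theta^W,S},
$$

whether or not $S$ covers slot $g$ of $\theta$. This map has two properties.

*(a) If $S$ covers slot $g$ of $\theta$, then $\hat J^g_{\theta,S}=J^g_{\theta,S}$.*

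To see this, take a row $j$ with $i:=\theta(j,g)\in S$, and put $i':=\theta(j,*)\in S$. In $\theta^W$ the column $e_g\otimes a_j$ belongs to $i$ if $j\notin W$, and to $i'$ if $j\in W$. The components $i$ and $i'$ of (6) read

$$
\sum_{W\not\ni j}\gamma_WG_{\theta^W}=G_\theta,\qquad \sum_{W\ni j}\gamma_WG_{\theta^W}=0 .
$$

Consequently

$$
\hat J^g_{\theta,S}(a_j)=\sum_{W\not\ni j}\gamma_WG_{\theta^W}D_{S,i}+\sum_{W\ni j}\gamma_WG_{\theta^W}D_{S,i'}=G_\theta D_{S,i}=J^g_{\theta,S}(a_j).
$$

There are at least $r$ such rows $j$, and their vectors $a_j$ span $\mathbb R^r$. This proves (a).

*(b) For each $a\in\mathbb R^r$ there are matrices $C_1,\dots,C_m$, independent of $S$, with $\hat J^g_{\theta,S}(a)=\sum_jC_jD_{S,\theta(j,*)}$.*

Indeed, for each $W$ with $|W|\ge r$, write $a=\sum_{j\in W}c_{W,j}a_j$. Then

$$
J^g_{\theta^W,S}(a)=\sum_{j\in W}c_{W,j}\,G_{\theta^W}D_{S,\theta(j,*)},
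$$

and summing with the weights $\gamma_W$ gives (b).

**Step 3: the inner products keep their values.** For regular $\theta$, and for $S$ containing its reference slot, define

$$
v_0(\theta,S)=G_\theta E_S,\qquad v_g(\theta,S)=\hat J^g_{\theta,S}(y_{\theta,g})\quad(1\le g\le\ell).
$$

Fix a pair $0\le g\le g'\le\ell$ with $g'\ge1$, and define its *defect*

$$
\Delta(\theta,S):=\langle v_g(\theta,S),v_{g'}(\theta,S)\rangle-
\begin{cases}-\|y_{\theta,g'}\|^2&\text{if }g=0,\\ \|y_{\theta,g'}\|^2&\text{if }g=g',\\ 0&\text{otherwise.}\end{cases}
$$

By Step 1 and (a), the defect is zero whenever $S$ covers slot $g'$ of $\theta$ and, if $g\ge1$, also slot $g$. We claim that $\Delta(\theta,S_\theta)=0$ for most $\theta$, although $S_\theta$ covers no slot of $\theta$.

We use a second partition of the layouts into cubes. The move in row $j$ now exchanges slot $g'$ with the spare slot $\ell+1$. If $1\le g<g'$, the same move also exchanges slot $g$ with the spare slot $\ell+2$. All layouts in one cube have the same reference variables $i_1,\dots,i_m$. So we may form the square matrix

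$$
\big(\Delta(\theta,S_{\theta'})\big)_{\theta,\theta'},
$$

indexed by the regular layouts of that cube.

This matrix has small rank. For $S=S_{\theta'}$, stack $E_S,D_{S,i_1},\dots,D_{S,i_m}$ into a vector $\xi_{\theta'}\in\mathbb R^{(m+1)d}$. By (b) and the definition of $v_0$, both $v_g(\theta,S_{\theta'})$ and $v_{g'}(\theta,S_{\theta'})$ are linear in $\xi_{\theta'}$, with coefficients that depend only on $\theta$. Each row of the matrix is therefore an affine function of $\xi_{\theta'}\xi_{\theta'}^T$. The rank is at most

$$
(m+1)^2d^2+1\le2m^2d^2 .
$$

The matrix also vanishes far from its diagonal. Suppose that $\theta'$ differs from $\theta$ by moves in at least $r$ rows. In each of these rows, the variable in slot $g'$ of $\theta$ lies in a spare slot of $\theta'$, and hence in $S_{\theta'}$. The same holds for slot $g$ if $g\ge1$. Thus $S_{\theta'}$ covers the required slots of $\theta$, and $\Delta(\theta,S_{\theta'})=0$.

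It follows that regular layouts with $\Delta(\theta,S_\theta)\ne0$ and pairwise distances at least $r$ index a nonsingular diagonal submatrix. There are at most $2m^2d^2$ of them. By Lemma 4, the fraction of all layouts that are regular and have $\Delta(\theta,S_\theta)\neq0$ is at most

$$
2m^2d^2\exp(-m/8). \tag{8}
$$

**Step 4: the contradiction.** There are $\ell(\ell+3)/2$ pairs $(g,g')$. By (7) and (8), the fraction of layouts that are not regular or have some nonzero defect at $S_\theta$ is at most

$$
\big(\ell P+\ell(\ell+3)m^2\big)d^2\exp(-m/8)\le2P^2d^2\exp(-m/8)<1 .
$$

So some regular $\theta$ has all its defects equal to zero at $S_\theta$. Writing $v_g=v_g(\theta,S_\theta)$ and using (4), we obtain

$$
0\le\Big\|v_0+\sum_{g=1}^\ell v_g\Big\|^2=\big(\|y_\theta\|^2-\tau_\theta\big)-2\|y_\theta\|^2+\|y_\theta\|^2=-\tau_\theta .
$$

This contradicts $\tau_\theta>0$. ∎

## 4 The Optimal Trade-off between Size and Gap

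From now on, let $m$ be the least multiple of $4$ with

$$
m\ge16\ln p+32\ln N .
$$

We first state the result in a form that also applies to relaxations of cardinality-constrained regression.

**Theorem 2.** *Let $p\ge16m$. Let $\mathcal K$ have a semidefinite representation of size $N$ and contain $(b,bb^T)$ whenever $\|b\|_0\le6m$. Then there is a design $\bar X\in\mathbb R^{n\times p}$ of rank $n\ge p/16$ such that*

$$
\inf_{\mathcal K}\mathcal L_{\bar X,y}\le0\qquad\text{for every }y\in\mathbb R^n .
$$

*Proof.* Put $\ell=\lfloor p/(2m)\rfloor-3$. Then $2P\le p$ and $\ell\ge p/(2m)-4\ge p/(4m)$, so $n=\ell m/4\ge p/16$. Proposition 2 with $s=3m$ gives a vector $u$ and an affine system of dimension $d\le N^2$. We have

$$
2P^2d^2\le\tfrac12p^2N^4<\exp(m/8).
$$

Let $X$ be the design given by Theorem 1, and put $\bar X=X[u]$. If the infimum were positive for some $y$, then $(X,y)$ would be certified. ∎

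Almost every $y$ needs $n\ge p/16$ columns of $\bar X$ for an exact fit. Yet $\mathcal K$ cannot prove any positive residual for $6m$ columns. This gives our main result.

**Theorem 3.** *Let $\mathcal R$ be a relaxation of size $N$. If $p\ge16m$, there is a design $\bar X\in\mathbb R^{n\times p}$ of rank $n\ge p/16$ on which*

$$
\zeta_{\mathcal R}\le6m\lambda\qquad\text{for every }y\text{ and every }\lambda>0. \tag{9}
$$

*In all cases $\operatorname{gap}(\mathcal R)\ge p/(96m)$. Consequently, for $(p+2)^2\le N\le2^p$,*

$$
\frac{p}{4100\ln N}\ \le\ \alpha(p,N)\ \le\ \frac{6p}{\ln N}.
$$

*Proof.* If $p<16m$, the bound on the gap is trivial. Otherwise let

$$
\mathcal K=\Big\{(b,B):\ (b,z,B)\in\mathcal R\text{ for some }z\text{ with }\sum_iz_i=6m\Big\}. \tag{10}
$$

This set has a representation of size $N$. It contains $(b,bb^T)$ whenever $\|b\|_0\le6m$, because the support of $b$ can be enlarged to exactly $6m$ indices. Theorem 2 now gives (9).

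Choose $y$ outside the finitely many subspaces spanned by fewer than $n$ columns of $\bar X$. Let $\delta>0$ be its least distance to these subspaces, and put $\lambda=\delta^2/(2n)$. A vector with fewer than $n$ nonzero entries has loss at least $n\lambda$, and every other vector has penalty at least $n\lambda$. A basis of columns fits $y$ exactly, so $\zeta_{L0}=n\lambda$. Lemma 1 and (9) give

$$
\operatorname{gap}(\mathcal R)\ge\frac{n}{6m}\ge\frac{p}{96m}.
$$

Now let $(p+2)^2\le N\le2^p$. Then $m\le40\ln N+4\le42\ln N$, which gives the lower bound on $\alpha(p,N)$. For the upper bound, apply Proposition 1 with $k=\lfloor\log_2(N/(p+2))\rfloor$. The size is at most $N$, and $\frac14\log_2N\le k\le p$. The gap is therefore at most $2p/k\le6p/\ln N$. ∎

We have not tried to optimize the constants.

**Remark 1.** Intersecting the relaxation of Proposition 1 with the feasible region of (SDP) adds $3p+1$ to its size. The result dominates every perspective relaxation and has a gap of optimal order. At polynomial size, this order is $p/\log p$.

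**Remark 2.** The design $\bar X$ is always obtained from $[\,X^\circ\ \ X^\circ\ \ 0\,]$ by permuting and rescaling columns. Suppose that $\mathcal R$ is invariant under permutations and nonzero rescalings of the predictors, as the hierarchies of [1] and [13] are. Then (9) holds for this explicit matrix itself. Level $t$ of either hierarchy has size $p^{O(t)}$, so its gap is $\Omega(p/(t\log p))$.

The authors of [6] propose studying the prediction accuracy of the estimator obtained from their relaxation. Since (9) holds for all responses on one design, it limits every strengthening of that estimator. We allow approximate minimizers, because the infimum need not be attained on a singular design.

**Corollary 1.** *Let $p\ge16m$, and let $\mathcal R$ be a relaxation of size $N$ contained in the feasible region of (SDP). On the design $\bar X$ of Theorem 3, every point of $\mathcal R$ with objective value at most $\zeta_{\mathcal R}+\lambda$ satisfies $\|\bar Xb-y\|^2\le13m\lambda$.*

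*Proof.* We have $B\succeq bb^T$ and $z\ge0$, so the objective value is at least $\frac12\|\bar Xb-y\|^2$. By (9), it is at most $(6m+1)\lambda$. ∎

**Remark 3.** Let $y\sim\mathcal N(0,I_n)$ be pure noise, let $\lambda=4\ln p$, and let $N=p^{O(1)}$. Then the residual in Corollary 1 is $O(\log^2p)$. The relaxation nearly interpolates the noise, and its prediction error $\|\bar Xb\|^2$ is $(1+o(1))n=\Omega(p)$ in probability.

In contrast, the exact solution of $(L_0)$ is $b=0$ with probability $1-O(1/p)$. Indeed, a fixed support of size $k$ does at least as well as $b=0$ with probability at most $\Pr(\chi^2_k\ge2\lambda k)\le2^{k/2}p^{-2k}$, and there are at most $p^k$ such supports.

## 5 Relaxations of the Big-M Formulation

Proposition 2 uses points far from the origin, so one may suspect that the lower bound is caused by unboundedness. We now show that it holds for bounded variables as well. Fix $M>0$, and let

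$$
\mathcal F_M:=\{(b,z,B)\in\mathcal F:\ \|b\|_\infty\le M\}.
$$

This is the set from which (SDP) is derived in [6]. Call an instance *admissible* if $X^TX\succ0$ and the least squares solution on every subset of the predictors has all its entries in $(-M,M)$. On admissible instances the big-M formulation is equivalent to $(L_0)$.

We replace the limit at infinity by a magnification around an interior point, as in [7, 18].

**Proposition 3.** *Let $\mathcal K$ have a semidefinite representation of size $N$ and contain $(b,bb^T)$ whenever $\|b\|_0\le2s$ and $\|b\|_\infty\le M$. Then there are a vector $u$ and an affine system of dimension at most $N^2$ that certifies every $(X,y)$ with*

$$
\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-2}\inf_{\mathcal K}\mathcal L_{X[u],\varepsilon y}>0 .
$$

*Proof.* Let $V$ be given by Lemma 2 for this set of vectors $b$. By (F3), we can choose $u\in(-M,M)^p$ with no zero entry such that, for every $S$, all functions of $V$ are analytic near $u_S$ in $\mathbb R^{\bar S}$.

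To $f\in V$ associate the family, indexed by $S$, of the power series of $f(u_S+h)$ in $h\in\mathbb R^S$. These families form a space $\tilde V$ of dimension $d\le N^2$. Let $\tilde V_k$ consist of the families in which no series has a term of degree below $k$. This decreasing sequence of subspaces ends in $\{0\}$.

Form a basis $\phi_1,\dots,\phi_d$ of $\tilde V$ by choosing a basis of a complement of $\tilde V_{k+1}$ in $\tilde V_k$ for each $k$. Let $k_a$ be the value of $k$ belonging to $\phi_a$. Let $\psi_a(S,h)$ be the homogeneous part of degree $k_a$ of $\phi_a(S,h)$. By construction, the $\psi_a$ are linearly independent as functions of $(S,h)$. Moreover,

$$
\psi_a^\varepsilon(S,h):=\varepsilon^{-k_a}\phi_a(S,\varepsilon h)\ \longrightarrow\ \psi_a(S,h)\qquad(\varepsilon\downarrow0).
$$

Suppose that $\inf_{\mathcal K}\mathcal L_{X[u],\varepsilon y}\ge\tau\varepsilon^2$ along a sequence $\varepsilon\downarrow0$, where $\tau>0$. Apply Lemma 2 to $\mathcal L_{X[u],\varepsilon y}-\tau\varepsilon^2$, substitute $b=u_S+\varepsilon h$, and divide by $\varepsilon^2$. By (2), there are matrices $A_\varepsilon\succeq0$, independent of $S$, with

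$$
\|Xh-y\|^2-\tau=\psi^\varepsilon(S,h)^TA_\varepsilon\,\psi^\varepsilon(S,h) \tag{11}
$$

whenever $\varepsilon h$ lies in a fixed neighborhood of zero.

Choose $d$ pairs $(S,h)$ at which the vectors $\psi(S,h)$ form a basis of $\mathbb R^d$. Let $U_\varepsilon$ have the corresponding vectors $\psi^\varepsilon(S,h)$ as columns. Then $U_\varepsilon$ tends to an invertible matrix. By (11), for small $\varepsilon$ the matrix $U_\varepsilon^TA_\varepsilon U_\varepsilon$ is positive semidefinite with a fixed diagonal. Hence the $A_\varepsilon$ are bounded and have a limit point $G^TG$, and

$$
\|Xh-y\|^2-\tau=\|G\psi(S,h)\|^2\qquad\text{for all }S\text{ and all }h\in\mathbb R^S .
$$

Each coordinate of $G\psi(S,\cdot)$ is a polynomial of at most linear growth, so it is affine. Therefore (1) holds with $E_S=\psi(S,0)$ and $D_{S,i}=\partial_i\psi(S,0)$. ∎

**Theorem 4.** *Let $p\ge16m$, and let $\mathcal R\supseteq\mathcal F_M$ have a semidefinite representation of size $N$. For every $0<\alpha<p/(96m)$ there is an admissible instance with $\zeta_{L0}>\alpha\zeta_{\mathcal R}$.*

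*Proof.* Define $\mathcal K$ by (10), and repeat the proof of Theorem 2 with Proposition 3 in place of Proposition 2. This gives a design $\bar X\in\mathbb R^{n\times p}$ of rank $n\ge p/16$ such that

$$
\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-2}\inf_{\mathcal K}\mathcal L_{\bar X,\varepsilon y}\le0\qquad\text{for every }y .
$$

Choose $y$ and $\lambda$ as in the proof of Theorem 3, and choose $\eta>0$ with $\alpha(6m+2\eta)<n$.

The instance $(\bar X,\varepsilon y,\varepsilon^2\lambda)$ has optimal value $\varepsilon^2n\lambda$. For all small $\varepsilon$, some point of $\mathcal R$ has objective value at most $\varepsilon^2(6m+\eta)\lambda$. The minimum-norm least squares solution on each subset of the predictors is proportional to $\varepsilon$. So we can fix such an $\varepsilon$ for which all these solutions have norm less than $M$.

Now append the rows $\sqrt\mu\,I$ to the design and zeros to the response. A ridge solution has no larger norm than the minimum-norm least squares solution, so the new instance is admissible. Its optimal value is at least $\varepsilon^2n\lambda$. For small $\mu>0$, the chosen point of $\mathcal R$ has objective value at most $\varepsilon^2(6m+2\eta)\lambda$. ∎

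## 6 Conclusions

The optimal perspective relaxation can be strengthened by adding variables and valid semidefinite constraints. We have determined the worst-case limit of all such data-independent strengthenings: size $N$ buys a gap of order $p/\log N$, and enumeration over blocks already attains this order. Big-M bounds do not improve it. On the hard design, a relaxation of polynomial size also overfits pure noise at a penalty level where exact variable selection returns the null model.

The result has two limits. First, it concerns feasible regions chosen before the design is seen, so it is not a statement of computational hardness. The hard instances are easy once their block structure is recognized, and formulations tailored to $X$, such as those of [19], are not covered. Second, the hard designs are singular or nearly so, and the proof gives no bound on the condition numbers of their full-rank versions. It would be of interest to find the trade-off for formulations that may depend on $X$ but not on $y$, and to learn how large a condition number is needed to force the gap $\Omega(p/\log N)$.
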